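# The Communication Cost of Subnet-Drift in Fog Learning: Near-Optimal Gradient Tracking at Every Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-decentralized federated learning (SD-FL) uses cheap device-to-device (D2D) communication inside subnets to relieve expensive device-server (DS) links. Gradient tracking makes such systems converge under subnet-drift, but its analyses do not say how much traffic the drift forces on each link. We answer this question for smooth convex clients and a $\mu$-strongly convex objective with condition number $\kappa$.

We introduce branching gradient tracking (BR-GT), which runs on aggregation trees of any depth. Suppose a link serves a fraction $w$ of the data, whose curvature differs from the global curvature by at most $\delta$. Then the link carries $O(1+\kappa^{o(1)}\sqrt{w\delta/\mu})$ messages per halving of the error, and this holds for all links at once. For $S$ subnets, $\tilde O(S+\sqrt{S\delta/\mu})$ DS messages suffice. This improves the $S+S^{3/4}\sqrt{\delta/\mu}$ rate of existing similarity-based methods, even for conventional FL.

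Lower bounds for randomized algorithms match a refined form of our bound up to $\kappa^{o(1)}$. They do so on every layer of a regular hierarchy, and on every link of a general hierarchy under a balance condition. In these cases one schedule is near-optimal for all communication prices.

## I. Introduction

Federated learning (FL) trains a model on data held by $n$ clients by solving

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^n w_i f_i(x),\qquad w_i>0,\quad \sum_i w_i=1. \tag{1}$$

In a fog network, clients reach the server through a hierarchy of links whose costs differ widely. The traffic on each layer therefore matters separately.

### A. The Cost of Subnet-Drift

SD-FL groups the clients into $S$ subnets that cooperate over D2D links. A subnet that trains alone moves toward its own minimizer. Chen, Wang and Brinton [1] call this *subnet-drift*. Their method, SD-GT, corrects it with one tracking term per communication layer. They then tune the D2D and DS effort by minimizing a combination of their convergence bound and the link costs.

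That bound does not show D2D work replacing server rounds. Its contraction factor is $1-\mu K\gamma/4$, where $K$ is the number of D2D rounds, $L$ is the smoothness constant, and the step size satisfies $\gamma\le 1/(18KL)$. For every $K$, it therefore asks for at least order $\kappa\log(1/\epsilon)$ server rounds, with $\kappa=L/\mu$. Each round contacts every subnet. Without a lower bound, one also cannot tell how far the tuned cost is from the best possible. We ask:

> *How many messages does subnet-drift force on each link of a fog network, and can one algorithm attain all of these minima together?*

Tracking removes constant differences between gradients, so we measure drift by differences in curvature. The main obstacle is sampling. The usual variance argument needs $(\delta/\lambda)^2$ sampled subnets to make progress on a $\lambda$-strongly convex subproblem. We show that about $\delta/\lambda$ suffice when the clients are convex, even though the variance bound itself cannot be improved.

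### B. Outline and Summary of Contributions

- We develop BR-GT, which keeps one tracking term per timescale and estimates it with a branching random walk down the network (Sec. III).
- We bound its traffic on every link, with no dependence on the depth of the hierarchy. At the server layer, this improves the drift-dependent term of the best previous rate known to us by a factor $S^{1/4}$ (Theorems 1 and 2).
- We prove lower bounds that hold on many links simultaneously (Theorem 3). They solve the learning-efficiency co-optimization up to a factor $\kappa^{o(1)}$, under the conditions of Corollaries 1 and 2 (Secs. IV-C and V).

## II. Related Works

**Semi-decentralized and hierarchical FL.** D2D aggregation within subnets was analyzed in [3]. Tracking corrections appear in SD-GT [1], [2], PISCO [4], and multi-timescale gradient correction [6]. Rodio et al. [5] compare two ways of distributing the server's aggregate. These works bound the convergence of particular methods. Zhang and Jaillet [7] let different blocks communicate at different rates, and obtain optimal dependence on gradient similarity for non-smooth objectives.

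**Communication under curvature similarity.** This measure of heterogeneity is standard [8]–[10]. With full participation, $\sqrt{\delta/\mu}$ rounds are necessary [9] and sufficient [11], [12], up to logarithms. This costs $S\sqrt{\delta/\mu}$ messages.

The closest results to ours are those of Khaled and Jin [13] and Lin et al. [14], who use sampling to reach $S+S^{3/4}\sqrt{\delta/\mu}$ messages. That rate is optimal when similarity holds only in mean square over clients [14]. Wang [15] studies similarity with a cap on the clients per round. Without similarity, the optimal finite-sum rate is $S+\sqrt{S\kappa}$ [16], [17]. We show that $\delta$ can replace $L$ in this last rate when the similarity bound holds for each convex client. We then obtain such savings on all layers together.

**Techniques.** Our recursion nests the accelerated proximal scheme of [18], in the manner of recursive preconditioning [19]. Nested gradient differences appear in [20]. Our lower bound uses Nesterov's chain [21], split between two parties as in [9], with the random rotations and flat regions of [17]. The new ingredients are the branching sampler and its analysis in Lemmas 1 and 2.

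## III. Proposed Method

We describe the network (Sec. III-A), present BR-GT (Sec. III-B), and relate it to earlier methods (Sec. III-C).

### A. Network Model and Timescales

The network is a rooted tree. Its root $o$ is the server, its leaves are the clients, and the $S$ children of $o$ are the subnet gateways. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. *Link $v$* joins $v$ to its parent. Set

$$w_v=\sum_{i\succeq v}w_i,\qquad f_v=\frac1{w_v}\sum_{i\succeq v}w_if_i,$$

where the sums run over clients. Only clients can evaluate losses and gradients.

A subnet with any connected, undirected D2D graph fits this model: take a spanning tree and attach each device's data to it as a leaf. Unlike [1], we allow the server to skip subnets and the devices to route messages.

Each node has a *drift bound* $\delta_v$, meaning that $\nabla(f_v-f)$ is $\delta_v$-Lipschitz. Siblings share their bound, and bounds do not decrease down the tree (Assumption 3).

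For $\tau>0$, the *frontier* $\mathcal L(\tau)$ contains the last node with $\delta_v\le\tau$ on each root-to-leaf path. Its subtrees partition the clients. For $u$ on or above this frontier, $\mathrm{Descend}(u,\tau)$ draws a node $v\in\mathcal L(\tau)$ with $v\succeq u$, with probability $w_v/w_u$. Thus $\mathbb E f_v=f_u$.

The timescales correspond to curvatures $\mu=\lambda_0<\dots<\lambda_J$, where $\lambda_J$ is the first one that is at least $L$. The ratios satisfy $B_j=\lambda_{j+1}/\lambda_j\ge4$. Unless stated otherwise, they all equal one number $B$. Define

$$\beta_j=10^{-4}B_j^{-3},\qquad T_j=1+\big\lceil\sqrt{B_j}\ln(36B_j)\big\rceil,\qquad K_j=\lceil4\ln(1/\beta_j)\rceil,$$

$$H=\lceil\log_4\kappa\rceil,\qquad \Gamma=\big\lceil(132\cdot10^4H^2B^3)^2\big\rceil. \tag{2}$$

### B. Learning Model

**Branching polls.** A *poll at scale $\lambda$* starts with $\Gamma$ particles at a node $u\in\mathcal L(\lambda/\Gamma)$. In generation $\ell=1,\dots,H$, each particle at a node $v$ is replaced by four particles, placed independently by $\mathrm{Descend}(v,4^\ell\lambda)$.

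Since $4^H\lambda\ge L$, all final particles are at clients. Let $\hat f$ be the average of their loss functions. The poll returns

$$\mathrm{Poll}_\lambda(u,x_0,x)=\nabla\hat f(x)-\nabla\hat f(x_0). \tag{3}$$

All particles that cross a given link do so in the same generation. A poll therefore uses at most two messages per link. One carries $x_0$, $x$, the generation and the particle count downward. The other carries a sum of gradient differences upward.

**Recursive updates.** A call at level $j$ is hosted by a node $u$. Given a point $x_0$ and a vector $g$, it approximately minimizes

$$F(x)=f(x)+\langle g-\nabla f(x_0),x\rangle+\frac{\lambda_j-\mu}{2}\|x-x_0\|^2. \tag{4}$$

This function is $\lambda_j$-strongly convex, and $\nabla F(x_0)=g$. The host does not need to know $\nabla f(x_0)$.

---

**Algorithm 1: BR-GT**

*Each epoch:* the server gathers $\nabla f(x)$ at the current model $x$, draws $u=\mathrm{Descend}(o,\lambda_0/\Gamma)$, and sets $x\leftarrow\mathrm{Solve}(0,u,x,\nabla f(x))$.

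$\mathrm{Solve}(j,u,x_0,g)$, run at node $u$:

1. If $j=J$, return $x_0-g/(2\lambda_J)$.
2. Set $\alpha=B_j^{-1/2}$, $\gamma=\lambda_{j+1}-\lambda_j$ and $x=z=x_0$.
3. Repeat $T_j$ times:
   - Set $y=(x+\alpha z)/(1+\alpha)$ and $x'=x_0$.
   - Repeat the following *inner step* $K_j$ times, with fresh randomness:
     - $g'=g+\mathrm{Poll}_{\lambda_j}(u,x_0,x')+(\lambda_j-\mu)(x'-x_0)+\gamma(x'-y)$;
     - $u'=\mathrm{Descend}(u,\lambda_{j+1}/\Gamma)$;
     - $x'\leftarrow\mathrm{Solve}(j+1,u',x',g')$.
   - Set $z\leftarrow x+(x'-x)/\alpha$, and then $x\leftarrow x'$.
4. Return $x$.

---

As the curvature of the subproblems grows, the host moves down the tree. Links above the host are silent until its call returns.

### C. Connection with Existing Methods

**Gradient tracking.** Apart from known proximal terms, the vector $g$ at level $j$ is the epoch's exact gradient plus one poll from each enclosing level. Each poll stays fixed while the faster levels run, as the two corrections of SD-GT stay fixed during its D2D rounds. We index the corrections by curvature instead of by network layer, which removes the dependence on depth.

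**Variance reduction.** In a star network, (3) is a minibatch gradient difference. In a deeper network, the particles branch late. A poll can then sample many clients while entering only a few subnets.

## IV. Analysis and Optimization

We state the assumptions (Sec. IV-A), prove upper and lower bounds (Sec. IV-B), and apply them to communication costs (Sec. IV-C). Supporting lemmas are in the appendix.

### A. Convergence Analysis Assumptions

We call a function $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1 (Convex, $L$-smooth clients).** Every $f_i$ is convex and $L$-smooth.

**Assumption 2 (Strong convexity).** The global loss $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge16$.

**Assumption 3 (Drift bounds).** Each $f_v-f$ is $\delta_v$-smooth. Here $\delta_o=0$, siblings have equal bounds, and $\delta_u\le\delta_v\le L$ whenever $u\preceq v$.

The choice $\delta_v=L$ for all $v\ne o$ is always valid, so arbitrary heterogeneity is included. We write $\delta_1$ for the common bound of the gateways.

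An output $\hat x$ is *$\epsilon$-accurate* if $\mathbb E f(\hat x)-f^*\le\epsilon(f(x^0)-f^*)$, where $x^0$ is the initial model.

### B. Convergence Analysis Results

The traffic on link $v$ is governed by

$$a_v=\max_{u\prec v}\,w_uA_{u,v},\qquad A_{u,v}=\min_{u\prec v'\preceq v}w_{v'}\delta_{v'}. \tag{5}$$

In particular, $a_v\le w_v\delta_v$.

**Theorem 1 (All links).** *Under Assumptions 1–3, choose $\ln B=\sqrt{\ln\kappa\,\ln\ln\kappa}$. Then BR-GT is $\epsilon$-accurate after $\lceil\log_2(1/\epsilon)\rceil$ epochs. There is a factor*

$$\Lambda=\exp\big(O(\sqrt{\ln\kappa\,\ln\ln\kappa})\big)=\kappa^{o(1)},$$

*independent of the network, such that in each epoch:*

1. *every link $v$ carries at most $4+\Lambda\sqrt{a_v/\mu}$ messages in expectation;*
2. *the server performs at most $2+\Lambda\sqrt{\delta_1/\mu}$ sequential exchanges;*
3. *the number of gradient evaluations is at most $\Lambda\sqrt\kappa$ plus the number of messages on client links.*

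*Proof.* At level $0$, the function (4) is $f$. By Lemma 3, each epoch halves the expected optimality gap.

We have $T_jK_j\le C\sqrt B\ln^2B$ for an absolute constant $C$. The number $Q_j$ of inner steps at level $j<J$ in one epoch therefore satisfies

$$Q_j=\prod_{i\le j}T_iK_i\le\Lambda'\sqrt{\lambda_j/\mu},\qquad \Lambda'=\sqrt B\,(C\ln^2B)^J.$$

Set $\Lambda=8J\Gamma\Lambda'$. Since $J=\lceil\log_B\kappa\rceil$ and $\Gamma=O(H^4B^6)$, this factor has the stated size.

By Lemma 4 and $\min\{s,t\}\le\sqrt{st}$, an inner step at level $j$ puts at most $8\Gamma\sqrt{a_v/\lambda_j}$ expected messages on link $v$. Multiply by $Q_j$ and sum over $j$. The exact gradient and the level-$0$ call add at most four messages. This proves the first claim.

The server hosts level $j$ only if $\lambda_j<\Gamma\delta_1$, and each inner step then needs two exchanges. This proves the second claim.

A client evaluates at most two gradients for each pair of messages on its link, and two for each poll that it hosts. There are at most $J\Lambda'\sqrt\kappa$ polls, which proves the third claim. ∎

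The central step is Lemma 2. To see why a variance bound cannot replace it, consider the two losses $f_\pm(x)=\frac L4(x_2\pm\delta x_1/L)^2$. Their drift is $\delta/2$. At $(1,0)$, their gradients differ from the mean by $\delta/2$, while the optimality gap is only $\delta^2/(4L)$. The variance is therefore not $O(\delta)$ times the gap.

In this example, however, the error points in a direction where the model cannot move far without a large loss. Lemma 2 turns this observation into a bound for general convex functions, whose Hessians may vary arbitrarily.

When only DS traffic is charged, the overhead is polylogarithmic.

**Theorem 2 (Server layer).** *Under Assumptions 1–3, a variant of BR-GT halves the expected gap in each epoch using*

$$O\big((S+\sqrt{S\delta_1/\mu})\log^{10}\kappa\big)$$

*DS messages in expectation.*

*Proof.* Set $\lambda_1=\max\{4\mu,\delta_1/S\}$. For $j\ge1$, let $B_j=B$ be an absolute constant so large that $T_jK_j\le B^{3/4}$. Host level $0$ at the server, and replace its polls by exact gradient differences. Lemma 3 still applies.

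Level $0$ has $Q_0=O(\sqrt{\lambda_1/\mu}\log^2\kappa)$ inner steps, each using $O(S)$ DS messages. Level $j\ge1$ has at most $Q_0B^{3j/4}$ inner steps. Summing Lemma 4 over the gateways, each of them uses at most

$$16\Gamma^2\delta_1/\lambda_j\le16\Gamma^2SB^{1-j}$$

DS messages in expectation. The resulting geometric series sums to $O(\Gamma^2SQ_0)$, and $\Gamma=O(\log^4\kappa)$. ∎

For the lower bound, we allow any randomized algorithm that runs for a finite number of time steps, bounded independently of $d$. In each step, a client may query its value and gradient at any point. Every node may send arbitrary messages, chosen adaptively from its own history and a shared random seed. The server produces the output. The bound remains valid if arbitrary links are added to the tree.

A *cut* is a set $\mathcal I$ of nodes that excludes the server. Let $N(\mathcal I)$ count the messages entering or leaving it. Let $q_v$ be the fraction of $w_v$ held by clients in $\mathcal I$. For $a>0$, call the pair $(\mathcal I,a)$ *admissible* if

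$$0<q_o\le\tfrac12\qquad\text{and}\qquad a\,|q_v/q_o-1|\le\delta_v\quad\text{for all }v. \tag{6}$$

**Theorem 3 (Lower bound).** *Let $(\mathcal I_b,a_b)$, $b=1,\dots,P$, be admissible, and let $16\epsilon\kappa P<1$. Consider an algorithm that is $\epsilon$-accurate on all instances satisfying Assumptions 1–3. There is one distribution over such instances for which, for every $b$,*

$$\mathbb E N(\mathcal I_b)\ge\frac1{16}\sqrt{\frac{a_b}{\mu}}\,\ln\frac1{16\epsilon\kappa P}-1. \tag{7}$$

*Proof.* Take $x^0=0$ and use the random instance of Lemma 5. Define the real number $k_b$ by $\rho_b^{2k_b+4}=16\epsilon\kappa P$. Choose the chain length $R$ large, then $\nu$ small, and then $d$ large.

Suppose that $N(\mathcal I_b)\le k_b$ and that the event of Lemma 6 holds. We claim that

$$\|\hat x-x^*\|^2\ge\tfrac34\rho_b^{2k_b+4}=12\epsilon\kappa P.$$

This is immediate if $\|\hat x\|>\|x^*\|+1$. Otherwise, project onto the columns $z_k^b$ with $k\ge N(\mathcal I_b)+3$. The projection of $\hat x$ has norm at most $\nu\sqrt R(\|x^*\|+1)$, which is arbitrarily small. By Lemma 5, the projection of $x^*$ has squared norm at least $\rho_b^{2k_b+4}$, up to an arbitrarily small error. This proves the claim.

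Accuracy gives $\mathbb E\|\hat x-x^*\|^2\le\epsilon\kappa\|x^*\|^2\le2\epsilon\kappa P$. By Markov's inequality and Lemma 6,

$$\Pr[N(\mathcal I_b)\le k_b]\le\tfrac16+\tfrac14<\tfrac12.$$

Hence $\mathbb E N(\mathcal I_b)\ge k_b/2$. Now use $\ln(1/\rho_b)\le4\sqrt{\mu/a_b}$. ∎

In the two corollaries below, $\bar n$ is the number of links and $\epsilon\le(\bar n\kappa)^{-40}$. We write $N_v$ for the number of messages on link $v$.

**Corollary 1 (Every link).** *Suppose that $w_v\le1/2$ and $w_v\delta_v\le\delta_1$ for all $v\ne o$. For every $\epsilon$-accurate algorithm, one distribution of instances forces*

$$\mathbb E N_v=\Omega\big(\sqrt{a_v/\mu}\,\log(1/\epsilon)\big)$$

*on all links with $a_v\ge\mu$ simultaneously.*

*Proof.* For $o\prec u\prec v$, the quantity $w_uA_{u,v}$ is at most $A_{u,v}$. It is also at most $w_u\delta_1\le A_{o,u}$. Hence $a_v=A_{o,v}$.

Take the subtree of $v$ as the cut, with $a=A_{o,v}$. The ratio $q_u/q_o$ equals $1/w_u$ for $u\preceq v$, equals $1/w_v$ for $u\succeq v$, and is zero elsewhere. Condition (6) follows from the definition of $A_{o,v}$, the monotonicity of the drift bounds, and $a\le\delta_1$. Apply Theorem 3 to all of these cuts. ∎

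The condition $w_v\delta_v\le\delta_1$ fails only when the subnets are much closer to $f$ than their parts are. One subnet may then do work on behalf of the others, so the total over a layer is the natural quantity to bound.

**Corollary 2 (Every layer).** *Suppose that all clients have equal weight and depth, and that internal nodes of equal depth have the same number of children, at least two. Let depth $k$ have $n_k$ nodes, each with drift bound $\delta_k$. Then every link at depth $k$ has*

$$a_v=a^{(k)}:=\max_{0\le j<k}\ \frac1{n_j}\min_{j<l\le k}\frac{\delta_l}{n_l}.$$

*For every $\epsilon$-accurate algorithm, one distribution of instances forces $\Omega(n_k\sqrt{a^{(k)}/\mu}\log(1/\epsilon))$ expected messages on every layer $k$ with $a^{(k)}\ge\mu$.*

*Proof.* Fix $k$ and a maximizing $j$. Partition the depth-$k$ nodes into $n_k/n_j$ groups, each containing one descendant of every depth-$j$ node. The subtrees of a group form a cut with $q_o=n_j/n_k\le1/2$. Give this cut the value $a=n_j^2a^{(k)}$.

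At depths up to $j$, we have $q_v/q_o=1$. At a depth $l>j$, this ratio is either $0$ or $n_{\min(l,k)}/n_j$. Thus (6) holds. Apply Theorem 3 to the groups of all layers, and sum (7) within each layer. ∎

### C. Learning-Efficiency Co-Optimization

Let a message on link $v$ cost $E_v\ge0$. We seek the smallest worst-case expected cost $\mathcal C^*$ of any $\epsilon$-accurate algorithm. Under the conditions of Corollary 1, with all $a_v\ge\mu$, our results give

$$c\sum_vE_v\sqrt{\frac{a_v}\mu}\ \le\ \frac{\mathcal C^*}{\log(1/\epsilon)}\ \le\ C\Lambda\sum_vE_v\sqrt{\frac{a_v}\mu} \tag{8}$$

for absolute constants $c,C>0$. By Corollary 2, the same holds for regular hierarchies with one price per layer, without the balance condition.

BR-GT attains (8) without using the prices. Up to the factor $\Lambda$, there is therefore no trade-off between D2D and DS messages in these networks. Both minima are reached together, and further D2D work cannot reduce the DS traffic, however cheap it is.

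## V. Evaluation on the SD-FL Architecture

We compare guarantees for $S\ge2$ subnets of $m\ge2$ equally weighted clients, each adjacent to its gateway. The subnets have drift $\delta_1\ge\mu$, and the clients have drift $\delta_2\ge\delta_1$. Logarithmic factors are omitted.

| Method, applied to the subnet losses | DS messages |
|---|---|
| SD-GT [1] | guarantee no better than $S\kappa$ |
| Accelerated variance reduction [16] | $S+\sqrt{S\kappa}$ |
| Full participation with similarity [11], [12] | $S\sqrt{\delta_1/\mu}$ |
| Sampling with similarity [13], [14] | $S+S^{3/4}\sqrt{\delta_1/\mu}$ |
| **BR-GT (Theorem 2)** | $S+\sqrt{S\delta_1/\mu}$ |
| Lower bound for $\delta_1\ge S\mu$ (Corollary 2) | $\sqrt{S\delta_1/\mu}$ |

**DS traffic.** If $\delta_1/\mu=S$ and $\kappa=S^2$, the best earlier entry is $S^{5/4}$, while ours is $S$. Our upper and lower bounds on DS traffic hold for all connected, undirected D2D graphs.

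**D2D traffic.** In the run of Theorem 1, the D2D traffic is, up to the factor $\Lambda$,

$$n+\sqrt{\frac{n\min\{\delta_2,m\delta_1\}}{\mu}}+\sqrt{\frac{m\delta_2}{\mu}}.$$

Corollary 2 matches this whenever the last two terms dominate. The same run has near-optimal DS traffic.

**Mean-square similarity.** If the subnets are $\bar\delta$-similar in mean square, as in [13], [14], then each has drift at most $\sqrt S\bar\delta$. Theorem 2 then gives $S+S^{3/4}\sqrt{\bar\delta/\mu}$. It thus recovers their rate for convex clients, and is consistent with the lower bound of [14].

## VI. Conclusion

We determined, up to a factor $\kappa^{o(1)}$, the communication that subnet-drift forces on each layer of a regular fog hierarchy and on each link of a balanced one. One algorithm attains these bounds together, at any depth.

The results concern convex clients, exact local gradients and known parameter bounds. The constants in (2) are too large for practical use. Whether $\Lambda$ can be made polylogarithmic on all links at once remains open.

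## Appendix

### A. Notation

The Bregman divergence of a differentiable function $\chi$ is

$$D_\chi(y,x)=\chi(y)-\chi(x)-\langle\nabla\chi(x),y-x\rangle.$$

It is nonnegative when $\chi$ is convex. Its absolute value is at most $\frac\delta2\|y-x\|^2$ when $\chi$ is $\delta$-smooth.

### B. Supporting Lemmas

**Lemma 1 (Segment lemma).** *Let $\ell\ge1$ be an integer, $\theta=2^{-\ell}$ and $0<h\le1$. There is a set $\mathcal G\subset(0,1)$ of at most $3\ell/h$ points, with minimum $t_-\le\theta$ and maximum $t_+\ge1-\theta$, that has the following property. For every nonnegative smooth convex $\chi$, every affine path $(p_t)_{t\in[0,1]}$ and every vector $V$,*

$$|\langle\nabla\chi(p_{t_+})-\nabla\chi(p_{t_-}),V\rangle|\le h\big(\chi(p_0)+\chi(p_1)\big)+2\sum_{t\in\mathcal G}D_\chi(p_t+V,p_t).$$

*Proof.* Take the points $\frac12(1+h)^{-i}$ for $0\le i\le\lceil(\ell-1)/h\rceil$, together with their reflections about $1/2$. The bounds on $|\mathcal G|$ and $t_\pm$ follow from $h\le 1$ and $1+h\ge2^h$.

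For any $p$ and $p'$,

$$\langle\nabla\chi(p)-\nabla\chi(p'),V\rangle=D_\chi(p'+V,p')+D_\chi(p',p)-D_\chi(p'+V,p).$$

Drop the last term, and apply the resulting inequality in both orders to consecutive grid points $t<t'$. With $c(s)=\chi(p_s)$, we get

$$|\langle\nabla\chi(p_{t'})-\nabla\chi(p_t),V\rangle|\le D_\chi(p_t+V,p_t)+D_\chi(p_{t'}+V,p_{t'})+(t'-t)\int_t^{t'}c''.$$

On $[t,t']$ we have $t'-t\le h\min\{s,1-s\}$. The last terms therefore sum to at most

$$h\int_0^1\min\{s,1-s\}\,c''(s)\,ds=h\big(c(0)+c(1)-2c(\tfrac12)\big).$$

Since $c\ge0$, the lemma follows. ∎

**Lemma 2 (Polling lemma).** *Let $\hat f$ come from a poll at scale $\lambda\ge\mu$, started at any $u\in\mathcal L(\lambda/\Gamma)$. Fix points $x$ and $\bar x$, and define*

$$\xi(x)=\nabla(\hat f-f)(x)-\nabla(\hat f-f)(\bar x),\qquad \mathcal E(y)=D_f(y,\bar x)+\lambda\|y-\bar x\|^2.$$

*For every square-integrable random point $X$, which may depend arbitrarily on the poll,*

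$$|\mathbb E\langle\xi(x),X-\bar x\rangle|\le\frac{22H^2}{\sqrt\Gamma}\big(\mathcal E(x)+\mathbb E\,\mathcal E(X)\big).$$

*Proof.* Translate so that $\bar x=0$. Put $\eta=\Gamma^{-1/2}$ and $W=\mathcal E(x)+\mathbb E\,\mathcal E(X)$. Define

$$\phi=D_f(\cdot,0),\qquad \phi_v=D_{f_v}(\cdot,0),\qquad r_v=\phi_v-\phi.$$

The functions $\phi$ and $\phi_v$ are convex and nonnegative, and $r_v$ is $\delta_v$-smooth. All of them vanish at $0$, as do their gradients.

Let $\hat r_\ell$ be the average of $r_v$ over generation $\ell$. These functions form a martingale, with $\hat r_0=r_u$ and $\xi(x)=\nabla\hat r_H(x)$. Since $\delta_u\le\lambda/\Gamma$, we have $|\mathbb E\langle\nabla\hat r_0(x),X\rangle|\le\eta W$. It suffices to prove

$$|\mathbb E\langle\nabla\hat r_\ell(x)-\nabla\hat r_{\ell-1}(x),X\rangle|\le21\ell\eta W, \tag{9}$$

because $1+21H(H+1)/2\le22H^2$.

*Step 1: Reveal one particle at a time.* Fix $\ell$, and set $\theta=2^{-\ell}$ and $h=\eta\theta$. Generation $\ell$ has $k=h^{-2}$ particles $v_1,\dots,v_k$. They are independent given the earlier generations, and each $r_{v_i}$ is $(\lambda/\theta^2)$-smooth.

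Let $X_i$ be the conditional expectation of $X$ given the earlier generations and $v_1,\dots,v_i$. Put $U_i=X_i-X_{i-1}$. Orthogonality of martingale increments shows that the expectation in (9) equals

$$\frac1k\sum_{i=1}^k\mathbb E\langle\nabla r_{v_i}(x),U_i\rangle. \tag{10}$$

It also gives $\sum_i\mathbb E\|U_i\|^2\le\mathbb E\|X\|^2$.

*Step 2: Shift the segment from $0$ to $x$.* Define $p_t^i=(1-\theta)tx+\theta X_i$. By convexity and Jensen's inequality,

$$\mathbb E\phi(p_t^i)\le\phi(x)+\mathbb E\phi(X). \tag{11}$$

The same bound holds with $X$ in place of $X_i$.

The distances from $p^{i-1}_{t_-}$ to $0$ and from $p^{i-1}_{t_+}$ to $x$ sum to at most $3\theta(\|x\|+\|X_{i-1}\|)$. Use the smoothness of $r_{v_i}$ across these two gaps. Between them, apply Lemma 1 to both $\phi_{v_i}$ and $\phi$, with $V=\theta U_i$. Since

$$D_{\phi_{v_i}}(p_t^i,p_t^{i-1})\le D_\phi(p_t^i,p_t^{i-1})+\tfrac\lambda2\|U_i\|^2,$$

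we obtain

$$\begin{aligned}|\langle\nabla r_{v_i}(x),U_i\rangle|\le{}&\frac{3\lambda}\theta(\|x\|+\|X_{i-1}\|)\|U_i\|\\&+\frac1\theta\sum_{t\in\mathcal G}\Big(4D_\phi(p_t^i,p_t^{i-1})+\lambda\|U_i\|^2\Big)\\&+\eta\sum_{t\in\{0,1\}}(\phi+\phi_{v_i})(p_t^{i-1}).\end{aligned} \tag{12}$$

We bound the contribution of each line to (10).

*Step 3: The first two lines.* By Cauchy–Schwarz, the first line contributes at most

$$\frac{3\lambda}{\theta\sqrt k}\sqrt{2\|x\|^2+2\mathbb E\|X\|^2}\,\sqrt{\mathbb E\|X\|^2}\le5\eta W.$$

For fixed $t$, the sequence $(p_t^i)_i$ is a martingale, so its expected Bregman divergences telescope:

$$\sum_i\mathbb E D_\phi(p_t^i,p_t^{i-1})=\mathbb E\phi(p_t^k)-\mathbb E\phi(p_t^0)\le\phi(x)+\mathbb E\phi(X).$$

The second line therefore contributes at most $4W|\mathcal G|/(\theta k)\le12\ell\eta W$.

*Step 4: The third line.* Fix $t\in\{0,1\}$ and set $y=(1-\theta)tx$. Averaging over $v_i$ replaces $\phi_{v_i}$ by the function of its parent particle. That function is convex and determined by the earlier generations. Conditional Jensen's inequality thus gives

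$$\frac1k\sum_i\mathbb E\phi_{v_i}(p_t^{i-1})\le\mathbb E(\phi+\hat r_{\ell-1})(y+\theta X). \tag{13}$$

By smoothness,

$$\hat r_{\ell-1}(y+\theta X)\le\hat r_{\ell-1}(y)+\theta\langle\nabla\hat r_{\ell-1}(y),X\rangle+\tfrac\lambda2\|X\|^2.$$

The point $y$ is deterministic, so $\mathbb E\hat r_{\ell-1}(y)=r_u(y)\le\frac\lambda2\|x\|^2$. Adding the variances of the earlier generations gives

$$\mathbb E\|\nabla\hat r_{\ell-1}(y)\|^2\le\Big(\frac{\lambda^2}{\Gamma^2}+\sum_{l=1}^{\ell-1}\frac{(4^l\lambda)^2}{4^l\Gamma}\Big)\|x\|^2\le\frac{\lambda^2}{\theta^2}\|x\|^2.$$

Hence $\mathbb E\hat r_{\ell-1}(y+\theta X)\le\lambda(\|x\|^2+\mathbb E\|X\|^2)$. Together with (11), this bounds (13) by $W$. The third line of (12) therefore contributes at most $4\eta W$.

The three contributions total at most $(9+12\ell)\eta W$, which proves (9). ∎

**Lemma 3 (Halving lemma).** *For every $u\in\mathcal L(\lambda_j/\Gamma)$, the output $\hat x$ of $\mathrm{Solve}(j,u,x_0,g)$ satisfies*

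$$\mathbb E F(\hat x)-F^*\le\tfrac12(F(x_0)-F^*),$$

*with $F$ as in (4). If a level uses exact gradient differences, its host and its ratio $B_j\ge4$ may be arbitrary.*

*Proof.* We use downward induction on $j$. At level $J$, the function $F$ is $\lambda_J$-strongly convex and $2\lambda_J$-smooth, so the gradient step halves the gap.

Let $j<J$, and abbreviate $B=B_j$ and $\beta=\beta_j$. Let $\bar x$ minimize $F$. Put $\Delta=F-F^*$ and $\Delta_0=\Delta(x_0)$. With $\lambda=\lambda_j$, the function $\mathcal E$ of Lemma 2 satisfies $\mathcal E\le3\Delta$.

The error of a poll at $x'$ is $\zeta=\xi(x')-\xi(x_0)$. Conditionally on the past, Lemma 2 and (2) give

$$|\mathbb E\langle\zeta,X-\bar x\rangle|\le\beta\big(\Delta_0+\Delta(x')+\mathbb E\Delta(X)\big). \tag{14}$$

Exact gradient differences satisfy this trivially.

*Inner loop.* Let $G=F+\frac\gamma2\|\cdot-y\|^2$, with minimizer $p$. Set $e=G-G(p)$ and $M(y)=G(p)-F^*$. Then $\Delta\le e+M(y)$.

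Up to a constant, the objective of the recursive call is $G+\langle\zeta,\cdot\rangle$. By induction, its output $x''$ satisfies

$$\mathbb E e(x'')\le\tfrac12e(x')+\mathbb E\big\langle\zeta,\tfrac12(x'+p)-x''\big\rangle.$$

Apply (14) with $X=(x'+p)/2$ and with $X=x''$. The last term is at most

$$\beta\big(2\Delta_0+4M(y)+\tfrac52e(x')+\mathbb E e(x'')\big).$$

Since $\beta\le1/16$, rearranging gives $\mathbb E e(x'')\le\frac34e(x')+5\beta(\Delta_0+M(y))$. We also have $(3/4)^{K_j}\le\beta$. The final inner iterate therefore satisfies

$$\mathbb E e(x')\le\beta e(x_0)+20\beta(\Delta_0+M(y)). \tag{15}$$

*Outer loop.* The function $M$ is the Moreau envelope of $\Delta$. It is $\gamma$-smooth and $\sigma$-strongly convex, with $\sigma=\gamma/B=\alpha^2\gamma$. Its minimum is $M(\bar x)=0$, and $p=y-\nabla M(y)/\gamma$. Define

$$\Phi(x,z)=M(x)+\tfrac\sigma2\|z-\bar x\|^2.$$

Initially $\Phi\le2\Delta_0$. Since $y$ is a convex combination of $x$ and $z$,

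$$M(y)\le\tfrac\gamma2\|y-\bar x\|^2\le B\Phi,\qquad e(x_0)\le\Delta_0+\tfrac\gamma2\|x_0-y\|^2\le3B(\Delta_0+\Phi).$$

Thus (15) yields

$$\mathbb E e(x')\le23\beta B(\Delta_0+\Phi). \tag{16}$$

If $x'$ were exactly $p$, the update would be Nesterov's step on $M$. We use the standard potential inequality for that step [21], [22]. For a $\gamma$-smooth, $\alpha^2\gamma$-strongly convex $M$ and $y=(x+\alpha z)/(1+\alpha)$, it states that

$$\Phi\big(p,\ x+(p-x)/\alpha\big)\le(1-\alpha)\Phi(x,z).$$

Since $\|\nabla M\|^2\le2\gamma M$, the function $\sqrt M$ is $\sqrt{\gamma/2}$-Lipschitz. Replacing $p$ by $x'$ therefore increases $\sqrt\Phi$ by at most $\sqrt\gamma\|x'-p\|\le\sqrt{2e(x')}$.

Let $s_t=\sqrt{\mathbb E\Phi}$ after $t$ outer steps. Minkowski's inequality and (16) give

$$s_{t+1}\le(1-\alpha/2)s_t+\sqrt{46\beta B(\Delta_0+s_t^2)}.$$

When $s_t^2\le2\Delta_0$, the last term is at most $\alpha^2\sqrt{\Delta_0}/8$. By induction, $s_t^2\le2\Delta_0$ for all $t$, and

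$$s_t\le\big(\sqrt2(1-\alpha/2)^t+\alpha/4\big)\sqrt{\Delta_0}.$$

At $t=T_j-1$ this gives $Bs_t^2\le\Delta_0/4$. Now apply $\Delta\le e+M(y)$ and (16) in the last outer step:

$$\mathbb E\Delta(\hat x)\le(69\beta B+\tfrac14)\Delta_0\le\tfrac12\Delta_0.\qquad∎$$

**Lemma 4 (Link usage lemma).** *An inner step at level $j$, excluding the inner steps of its recursive call, uses link $v$ only if $v$ has a proper ancestor $u\in\mathcal L(\lambda_j/\Gamma)$. In that case, the expected number of messages on the link is at most*

$$4\min\{w_u,\ 4\Gamma^2A_{u,v}/\lambda_j\}.$$

*Proof.* Successive calls to Descend compose, so the host is $u$ with probability $w_u$. Only links below the host are used.

Fix $v'$ with $u\prec v'\preceq v$, so that $\delta_{v'}>\lambda_j/\Gamma$. Particles enter the subtree of $v'$ only in the first generation $\ell\ge1$ with $4^\ell\lambda_j\ge\delta_{v'}$. The size of that generation is

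$$4^\ell\Gamma\le4\Gamma\max\{1,\delta_{v'}/\lambda_j\}\le4\Gamma^2\delta_{v'}/\lambda_j.$$

Each of its particles lies in the subtree with unconditional probability $w_{v'}$. Take a union bound and minimize over $v'$. The poll then uses link $v$ with probability at most $\min\{w_u,4\Gamma^2A_{u,v}/\lambda_j\}$.

The transfer to the next host uses the link with probability at most $w_v$. This obeys the same bound, since $A_{u,v}\ge w_v\lambda_j/\Gamma$. Each of the two uses costs two messages. ∎

**Lemma 5 (Hard instance lemma).** *Given admissible pairs $(\mathcal I_b,a_b)$, let $q^b$ be the weight $q_o$ of cut $b$. Let $z_k^b$, for $b\le P$ and $1\le k\le R$, be uniformly random orthonormal vectors in $\mathbb R^d$. Set $z_0^b=z_{R+1}^b=0$. For $0\le k\le R$, define*

$$\psi_k^b(x)=\tfrac1{16}\big(|\langle z_k^b-z_{k+1}^b,x\rangle|-\nu\|x\|\big)_+^2.$$

*Let $\psi^b_{\rm odd}$ and $\psi^b_{\rm even}$ be the sums over odd and even $k$, and put*

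$$f_i(x)=\mu\|x\|^2+\sum_b\Big(\frac{a_b\mathbf 1_{i\in\mathcal I_b}}{q^b}\psi^b_{\rm odd}(x)+\frac{a_b\mathbf 1_{i\notin\mathcal I_b}}{1-q^b}\psi^b_{\rm even}(x)-c_b\langle z_1^b,x\rangle\Big).$$

*For each $R$ and all sufficiently small $\nu>0$, Assumptions 1–3 hold. Moreover, there are $c_b$ and $\rho_b\in(0,1)$, with $\ln(1/\rho_b)\le4\sqrt{\mu/a_b}$, such that*

$$\Big\|x^*-\sum_{b,k}\sqrt{1-\rho_b^2}\,\rho_b^{k-1}z_k^b\Big\|$$

*is arbitrarily small when $R$ is large and then $\nu$ is small. These choices do not depend on $d$.*

*Proof.* Each $\psi_k^b$ has a Lipschitz gradient. Let $V=z_k^b-z_{k+1}^b$. Almost everywhere, the Hessian of $\psi_k^b$ is either $0$ or $VV^\top/8+O(\nu)$ in operator norm.

Vectors $V$ of equal parity are orthogonal, with $\|V\|^2\le2$. Up to $O(R\nu)$, the Hessians of $\psi^b_{\rm odd}$ and $\psi^b_{\rm even}$ therefore lie between $0$ and $\Pi_b/4$, where $\Pi_b$ projects onto block $b$.

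Condition (6) at a client in $\mathcal I_b$ gives $a_b/(1-q^b)\le a_b/q^b\le2L$. The blocks are orthogonal. The eigenvalues of $\nabla^2f_i$ thus lie in $[2\mu,2\mu+L/2]$, up to an error that vanishes with $\nu$. This proves Assumptions 1 and 2.

Writing $q_v^b$ for the fraction $q_v$ of cut $b$, we have

$$f_v-f=\sum_ba_b(q_v^b-q^b)\Big(\frac{\psi^b_{\rm odd}}{q^b}-\frac{\psi^b_{\rm even}}{1-q^b}\Big).$$

By (6), every coefficient has magnitude at most $\delta_v$. The Hessian has norm at most $\delta_v(1/2+O(PR\nu))$, which proves Assumption 3.

For $\nu=0$ and $R=\infty$, the optimality conditions in block $b$ are solved by a geometric sequence whose ratio satisfies

$$\rho_b+1/\rho_b=2+16\mu/a_b.$$

Choose $c_b$ so that this sequence has unit norm. The bound on $\rho_b$ follows from $\cosh t\ge1+t^2/2$.

A finite $R$ restricts this strongly convex quadratic to an increasing family of subspaces with dense union, so its minimizers converge. A positive $\nu$ changes the gradient by $O(\nu\|x\|)$, with a constant independent of $d$. Strong convexity gives the last claim. ∎

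**Lemma 6 (Information lemma).** *Fix $R$, $\nu$, a block $b$ and an algorithm. If $d$ is large enough, then with probability at least $3/4$,*

$$|\langle z_k^b,\hat x\rangle|\le\tfrac\nu2\|\hat x\|\qquad\text{for all }k\ge N(\mathcal I_b)+3.$$

*Proof.* Condition on the random seed and on the other blocks, and drop the index $b$. Divide the run into phases $t=0,1,\dots$. A phase ends with the first time step in which a message crosses the cut.

Consider a modified run in which, during phase $t$, the oracles omit all terms $\psi_k$ with $k>t+1$. We claim that the history at the start of phase $t$ depends only on $z_1,\dots,z_{t+1}$. Assume this for one value of $t$. During that phase, the two sides of the cut evolve separately:

- The side holding $\psi_{t+1}$ depends only on $z_1,\dots,z_{t+2}$. Its omitted terms involve only later columns.
- The other side depends only on $z_1,\dots,z_{t+1}$. Its omitted terms also involve only later columns.

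The history at the end of the phase therefore depends only on $z_1,\dots,z_{t+2}$. This proves the claim by induction.

For each $t\le R$ and each side, consider how that side would continue from the start of phase $t$ if no further message crossed the cut. Its actual queries and output during the phase form an initial part of this continuation.

Let $y$ be any query or output of the continuation, and condition on the columns on which that side depends. Each later column $z_k$ is uniform on a unit sphere in a subspace of dimension at least $d-PR$. Hence

$$\Pr\big[|\langle z_k,y\rangle|>\tfrac\nu2\|y\|\big]\le\frac4{\nu^2(d-PR)}.$$

The number of these events is bounded independently of $d$. For large $d$, none occurs with probability at least $3/4$. In that case every omitted term has zero value and gradient at every query, so the modified run coincides with the true one. Its last phase has index at most $N(\mathcal I_b)$, which proves the lemma. ∎

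## References

[1] E. Chen, S. Wang, and C. G. Brinton, "Taming subnet-drift in D2D-enabled fog learning: A hierarchical gradient tracking approach," *IEEE INFOCOM*, 2024. arXiv:2312.04728.

[2] E. Chen, S. Wang, and C. G. Brinton, "A hierarchical gradient tracking algorithm for mitigating subnet-drift in fog learning networks," arXiv:2409.17430.

[3] F. P.-C. Lin, S. Hosseinalipour, S. S. Azam, C. G. Brinton, and N. Michelusi, "Semi-decentralized federated learning with cooperative D2D local model aggregations," *IEEE JSAC*, 2021.

[4] H. Wang and Y. Chi, "Communication-efficient federated optimization over semi-decentralized networks," arXiv:2311.18787.

[5] A. Rodio, G. Neglia, Z. Chen, and E. G. Larsson, "A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication," arXiv:2511.11560.

[6] W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton, "Hierarchical federated learning with multi-timescale gradient correction," *NeurIPS*, 2024.

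[7] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[8] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[10] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[11] Y. Tian, G. Scutari, T. Cao, and A. Gasnikov, "Acceleration in distributed optimization under similarity," *AISTATS*, 2022.

[12] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to optimal distributed optimization under similarity," *NeurIPS*, 2022.

[13] A. Khaled and C. Jin, "Faster federated optimization under second-order similarity," *ICLR*, 2023.

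[14] D. Lin, Y. Han, H. Ye, and Z. Zhang, "Stochastic distributed optimization under average second-order similarity: Algorithms and analysis," *NeurIPS*, 2023.

[15] R. Wang, "Hessian-similar optimization with capped participation: Lower bounds and virtual masters," arXiv:2610.33835.

[16] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, 2018.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[18] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[19] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[20] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

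[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[22] N. Bansal and A. Gupta, "Potential-function proofs for gradient methods," *Theory of Computing*, 2019.
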